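# Sharp Rates for Distribution Estimation of Contaminated Data via Multiscale MoM-GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error of a median-of-means generative adversarial network (MoM-GAN) depends on the number $K$ of blocks and the number $n_o$ of outliers among $n$ observations. The target is any distribution on $[0,1]^p$, and the loss is the integral probability metric of the $b$-Hölder class. Xie, Xu, Yao and Zhang gave a bound containing the term $K/\sqrt n$, assuming that most blocks are clean. For a multiscale ReLU discriminator we prove the bound
$$r_n+\sqrt{t/n}+(K+n_o)/n$$
with probability $1-e^{-t}$, for all $K$, $n_o$ and $t$. Here $r_n=n^{-b/p}\vee n^{-1/2}$, with an extra logarithm when $2b=p$. If the adversary may also choose which observations to replace, the term $(n_o/n)^{1/2}(K/n)^{1/4}$ must be added. In both models we prove a matching lower bound for every estimator built from medians of block means. The only gap is a factor $\sqrt{\log n}$ in $r_n$ when $b=p/2$ is an integer.

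## 1 Introduction

A generative adversarial network (GAN) fits a distribution by comparing the averages of a discriminator over real and generated data [Goodfellow et al., 2014]. Training sets often contain corrupted records. For this reason Staerman et al. [2021] proposed to split the real data into $K$ blocks and to use the median of the block averages. The resulting method is the MoM-GAN.

Xie et al. [2022, Theorem 3.1] analysed this method for ReLU networks under the $b$-Hölder integral probability metric (IPM). Apart from a latent sampling term and factors involving norms of the network weights, their bound is
$$n^{-b/p}+K/\sqrt n. \tag{1.1}$$
It is stated with a failure probability of at least $e^{-K/32}$, and it requires a majority of blocks without outliers. To secure that majority against $n_o$ outliers in unknown positions, one needs $K>2n_o$. The bound is then uninformative as soon as $n_o\ge\sqrt n$. This paper finds the correct dependence on $K$, $n_o$ and the confidence level.

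### 1.1 Contributions

Write $\varepsilon=n_o/n$.

- We keep the MoM-GAN objective and construct a ReLU discriminator class for which blocks and outliers cost only $K/n+\varepsilon$ (Theorem 3.1). Every block may contain outliers, the confidence level is arbitrary, and no weight norms enter the bound. Neither $\varepsilon$ nor the confidence level has to be known.
- We also treat an adversary who chooses the positions of the outliers after seeing the sample. The additional cost is $\varepsilon^{1/2}(K/n)^{1/4}$.
- We show that no choice of networks can reduce these costs (Theorem 3.2). This identifies the values of $K$ for which a MoM-GAN can be minimax optimal (Corollary 3.1).
- We show why the discriminator needs care (Proposition 3.2). For a rich discriminator class, the MoM criterion has inconsistent minimizers even on clean data. For the Lipschitz ball, the uniform deviation bound that we need is false.

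### 1.2 Related Works

**GAN-based Methods.** Singh et al. [2018] and Liang [2021] established minimax rates under smooth IPMs. Huang et al. [2022] proved that ReLU GANs attain the rate $r_n$ on clean data, using the generators of Yang et al. [2022]. Uppal et al. [2020] used wavelets to obtain rates with an additive $\varepsilon$ under Huber contamination. For bounded discriminators and $K=1$, an additive $\varepsilon$ is immediate because the empirical mean is linear. The difficulty for $K>1$ is that the median is not linear.

**Robust Deep Learning Methods.** The standard uniform bounds for the MoM process consist of a Rademacher complexity plus $\sqrt{K/n}$ [Lugosi and Mendelson, 2019; Lecué et al., 2020]. Depersin [2020] developed a version based on the VC dimension. For a single function, Minsker and Strawn [2019] used the Berry–Esseen theorem to show that the bias is only of order $K/n$. Minsker [2018] made this uniform over a class, but his argument needs a smooth M-estimator in place of the median. The table compares the resulting terms.

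| Bound | Cost of blocks and outliers | Best order with $K>2n_o$ |
|---|---|---|
| Xie et al. [2022] | $K/\sqrt n$ | $\varepsilon\sqrt n$ |
| Standard uniform MoM bounds | $\sqrt{K/n}$ | $\varepsilon^{1/2}$ |
| Minsker [2018], smoothed median | $K/n+n_o/\sqrt{nK}$ | $\varepsilon^{2/3}$ |
| This paper, outlier model of Xie et al. | $K/n+\varepsilon$ | $\varepsilon$ |
| This paper, adaptive positions | $K/n+\varepsilon+\varepsilon^{1/2}(K/n)^{1/4}$ | $\varepsilon^{3/4}$ |

The second and third rows allow unbounded functions, and in that generality de Juan and Mazuelas [2025] showed that MoM cannot beat $\varepsilon^{2/3}$. We pass this barrier by using the boundedness of the discriminator, which Xie et al. also assume. We borrow the Berry–Esseen argument from Minsker and Strawn and the counting of blocks from Depersin. To these we add two steps: we treat an outlier as a small shift of its block sum, and we let each discriminator act on a single scale.

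Section 2 defines the estimator and Section 3 states the results. Section 4 concludes, and Section 5 contains the proofs.

### 1.3 Preliminaries and Notations

Let $\Omega=[0,1]^p$ and $[n]=\{1,\dots,n\}$, with $n\ge2$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $b$ and $p$. We write $\mathbb E_\gamma[f]=\int f\,d\gamma$, and $g_\#\nu$ for the push-forward of $\nu$ by $g$.

For $b=s+q$ with $s\in\mathbb N_0$ and $q\in(0,1]$, the class $\mathcal H=\mathcal H^b(\mathbb R^p)$ consists of the functions whose derivatives of order at most $s$ are bounded by 1 and whose derivatives of order $s$ are $q$-Hölder with constant 1. The IPM of a class $\mathcal F$ is
$$d_{\mathcal F}(\gamma,\gamma')=\sup_{f\in\mathcal F}|\mathbb E_\gamma[f]-\mathbb E_{\gamma'}[f]|.$$
We put
$$r_n=\begin{cases}n^{-b/p},&2b<p,\\ n^{-1/2}\log n,&2b=p,\\ n^{-1/2},&2b>p.\end{cases}$$

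The class $\mathcal{NN}(N,L)$ consists of the ReLU networks, with biases, of width at most $N$ and with at most $L$ hidden layers. The class $\mathrm{Lip}(A,1)$ consists of the $A$-Lipschitz functions on $\mathbb R^p$ bounded by 1.

Fix an integer $R>b\vee p$ and a compactly supported tensor-product Daubechies system of class $C^R$. Let $\psi^0$ be its scaling function and $\psi^1,\dots,\psi^{2^p-1}$ its wavelets. For $j\ge0$ and $\lambda=(e,k)$ with $k\in\mathbb Z^p$, put $\psi_{j\lambda}(x)=\psi^e(2^jx-k)$, where $e=0$ is allowed only for $j=0$. The functions $2^{jp/2}\psi_{j\lambda}$ form an orthonormal basis of $L^2(\mathbb R^p)$, and they integrate to zero when $j\ge1$. Let $\Lambda_j$ index the functions of level $j$ whose support meets $\Omega$. Then
$$|\Lambda_j|\lesssim2^{jp},\qquad \sup_x\sum_\lambda|\psi_{j\lambda}(x)|\le C_\psi. \tag{1.2}$$

We use four known facts.

**(F1)** [Meyer, 1992, Chapter 6]. Each $h\in\mathcal H$ has an expansion $h=\sum_j\sum_{\lambda\in\Lambda_j}c_{j\lambda}\psi_{j\lambda}$, uniformly convergent on $\Omega$, with $|c_{j\lambda}|\lesssim2^{-jb}$. Conversely, if $b\notin\mathbb N$, every finite sum with $|c_{j\lambda}|\le2^{-jb}$ lies in $C\mathcal H$. If $b\in\mathbb N$ and $a\in\{2,4\}$, then, with $Q_{j\lambda}=2^{-j}(k+[0,1)^p)$,
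$$\Big\|\sum c_{j\lambda}\psi_{j\lambda}\Big\|_{W^{b,a}(\mathbb R^p)}\asymp\Big\|\Big(\sum4^{jb}c_{j\lambda}^2\mathbf 1_{Q_{j\lambda}}\Big)^{1/2}\Big\|_{L^a(\mathbb R^p)}.$$

**(F2)** [Yarotsky, 2017, Theorem 1]. A fixed $C^R$ function on a cube can be approximated uniformly within $\delta\in(0,1)$ by a ReLU network of depth $O(\log(e/\delta))$ with $O(\delta^{-p/R}\log^2(e/\delta))$ weights. One of the logarithms pays for removing skip connections.

**(F3)** [Yang et al., 2022, Lemma 3.1]. Let $N\ge7p+1$ and $L\ge2$. Then $\mathcal{NN}(N,L)$ contains every continuous piecewise linear map $\mathbb R\to\mathbb R^p$ that is constant on its two unbounded pieces and has at most $(N-p-1)\lfloor\frac{N-p-1}{6p}\rfloor\lfloor\frac L2\rfloor+2$ breakpoints.

**(F4)** Let $\xi_1,\dots,\xi_k$ be independent, not necessarily identically distributed. Let $\mathcal F$ be bounded by 1 and have pseudo-dimension at most $v$, where $v\ge1$. With probability at least $1-e^{-t}$,
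$$\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\big(f(\xi_i)-\mathbb Ef(\xi_i)\big)\Big|\le C_0\sqrt{\frac{v+t}k},$$
where $C_0$ is absolute. This is the usual combination of symmetrization, the entropy integral [van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6] and McDiarmid's inequality. A ReLU architecture with $W$ weights and $L$ layers has pseudo-dimension $O(WL\log W)$ [Bartlett et al., 2019].

## 2 MoM-GAN Method

### 2.1 Data and DNN Model Assumptions

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mu$ on $\Omega$. We observe $x_1,\dots,x_n\in\mathbb R^p$, where $x_i=X_i$ outside a set $O\subset[n]$ with $|O|\le n_o=\varepsilon n$. The values $x_i$ for $i\in O$ are arbitrary and may depend on the whole sample. We consider two models for their positions.

**A.1** *The set $O$ is deterministic, or is independent of $X_1,\dots,X_n$.*

**A.2** *The set $O$ may depend on $X_1,\dots,X_n$ in any way.*

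Model A.1 contains the $O\cup I$ model of Xie et al. [2022]: complete their inliers by independent unobserved draws at the positions in $O$.

Let $K$ divide $n$, and fix a partition of $[n]$ into blocks $B_1,\dots,B_K$ of size $\ell=n/K$. Put $\mathbb E_{B_k}[f]=\ell^{-1}\sum_{i\in B_k}f(x_i)$. Let $\mathrm{MoM}_K[f]$ be the $\lceil K/2\rceil$-th smallest of these $K$ numbers. The cost of blocks and outliers will be
$$\eta=\begin{cases}K/n+\varepsilon&\text{under A.1},\\ K/n+\varepsilon+\varepsilon^{1/2}(K/n)^{1/4}&\text{under A.2}.\end{cases} \tag{2.1}$$

The latent variables $z_1,\dots,z_m$ are i.i.d. from an absolutely continuous law $\nu$ on $\mathbb R$, independently of the data. Their empirical measure is $\widehat\nu_m$. Up to a constant factor, the following size condition is that of Xie et al.

**A.3** *The generator class is $\mathcal G=\{g\in\mathcal{NN}(N_{\mathcal G},L_{\mathcal G}):g(\mathbb R)\subset\Omega\}$, where $N_{\mathcal G}\ge7p+1$, $L_{\mathcal G}\ge2$ and*
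$$5n\le(N_{\mathcal G}-p-1)\Big\lfloor\frac{N_{\mathcal G}-p-1}{6p}\Big\rfloor\Big\lfloor\frac{L_{\mathcal G}}2\Big\rfloor.$$

We put $S_{\mathcal G}=N_{\mathcal G}^2L_{\mathcal G}$ and $V=S_{\mathcal G}(L_{\mathcal G}+\log n)\log S_{\mathcal G}$. For $L_{\mathcal G}=2$ and $N_{\mathcal G}\asymp\sqrt n$, we have $V\asymp n\log^2n$.

### 2.2 A MoM-GAN Estimator with a Multiscale Discriminator

Let $J=\lfloor p^{-1}\log_2n\rfloor$. For $0\le j\le J$, put
$$\delta_j=\sqrt{2^{jp}/n}\le1,\qquad w_j=\min\{1,r_n/\delta_j\}.$$

We first replace the wavelets by networks. Take a cube containing the supports of all the $\psi^e$, and use (F2) to approximate $\psi^e$ on it within $\delta_j/2$. Compose this network on the input side with the coordinatewise projection onto the cube. Since $\psi^e$ vanishes on the boundary of the cube and outside it, the error is now at most $\delta_j/2$ on all of $\mathbb R^p$. Then apply $y\mapsto(y-\delta_j/2)_+-(-y-\delta_j/2)_+$ to the output. The result is a ReLU network $\phi_j^e$ with
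$$|\phi_j^e-\psi^e|\le\delta_j,\qquad|\phi_j^e|\le|\psi^e|\qquad\text{on }\mathbb R^p. \tag{2.2}$$

Put $\phi_{j\lambda}(x)=\phi_j^e(2^jx-k)$. The discriminator class is
$$\mathcal D=\bigcup_{j=0}^J\mathcal D_j,\qquad\mathcal D_j=\Big\{C_\psi^{-1}\sum_{\lambda\in\Lambda_j}a_\lambda\phi_{j\lambda}:\ \max_\lambda|a_\lambda|\le w_j\Big\}. \tag{2.3}$$
Thus a discriminator selects one scale, and its output weights are clipped at a level depending on that scale. Each $d\in\mathcal D_j$ satisfies $\|d\|_\infty\le w_j\le1$. Because $R>p$, each $\phi_j^e$ has $O(\delta_j^{-2})$ weights. Hence $\mathcal D_j$ is realized by one architecture with $O(n)$ weights and depth $O(\log n)$. The class $\mathcal D$ is symmetric and depends only on $n$, $b$ and $p$.

The objective is the usual one,
$$\mathcal L(g)=\sup_{d\in\mathcal D}\Big\{\mathrm{MoM}_K[d]-\frac1m\sum_{i=1}^md(g(z_i))\Big\}.$$
A *MoM-GAN estimator* with optimization error $\zeta\ge0$ is any measurable choice $\widehat g\in\mathcal G$ with
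$$\mathcal L(\widehat g)\le\inf_{g\in\mathcal G}\mathcal L(g)+\zeta. \tag{2.4}$$

The objective does not constrain $g$ between the latent points. When $m=n$, we can use this freedom as follows. For $y\in\Omega^n$, let $\gamma_y$ be the empirical measure of $y_1,\dots,y_n$. Cut $\mathbb R$ into $n$ intervals of $\nu$-mass $1/n$, and take the step function equal to $y_i$ on the $i$-th interval. Modify it by linear interpolation near the cut points and near $z_1,\dots,z_n$, on a set of total $\nu$-mass at most $1/n$, so that it becomes continuous and maps each $z_i$ to $y_i$.

This needs two breakpoints for each cut point and three for each $z_i$. By (F3), A.3 and the convexity of $\Omega$, the resulting map $g_y$ lies in $\mathcal G$. It satisfies
$$(g_y)_\#\widehat\nu_n=\gamma_y,\qquad\mathrm{TV}\big((g_y)_\#\nu,\gamma_y\big)\le1/n. \tag{2.5}$$
The *balanced version* of $\widehat g$ is $\widetilde g=g_y$ with $y_i=\widehat g(z_i)$. Since $\mathcal L(\widetilde g)=\mathcal L(\widehat g)$, it is itself a MoM-GAN estimator.

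## 3 Main Results

**Theorem 3.1 (Non-asymptotic Bound).** *Let $b>0$ and let $\mu$ be any distribution on $[0,1]^p$. Assume A.3 and either A.1 or A.2, and define $\eta$ by (2.1). For every divisor $K$ of $n$, every $0\le n_o\le n$ and every $t>0$, each of the following holds with probability at least $1-e^{-t}$.*

*(i) For any $m\ge1$, every estimator (2.4) satisfies*
$$d_{\mathcal H}(\mu,\widehat g_\#\nu)\le C\Big(r_n+\sqrt{\frac tn}+\eta+\zeta+\sqrt{\frac{V+t}m}\Big).$$

*(ii) For $m=n$, its balanced version satisfies*
$$d_{\mathcal H}(\mu,\widetilde g_\#\nu)\le C\Big(r_n+\sqrt{\frac tn}+\eta+\zeta\Big).$$

**Remark 1.** Take A.1, $2b>p$, $K\asymp n_o\asymp\sqrt n$, a fixed $t$ and $\zeta=0$. The bound (1.1) is then of order 1, and a bound containing $\sqrt{K/n}$ is at best of order $n^{-1/4}$. Theorem 3.1(ii) gives $n^{-1/2}$.

Call an estimator of $\mu$ *MoM-based* if it sees the data only through the functional $f\mapsto\mathrm{MoM}_K[f]$, defined on all bounded measurable $f$. It may use independent randomness, and it may know $n_o$ and $t$. This covers every MoM-GAN whose networks are chosen in advance and whose minimizer is selected from its objective.

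Put $\underline r_n=\sqrt{(\log n)/n}$ if $b=p/2\in\mathbb N$, and $\underline r_n=r_n$ otherwise.

**Theorem 3.2 (Lower Bound).** *Let $K$ divide $n$, and let $0\le n_o\le n$ and $t\ge2$. In each of the models A.1 and A.2, for every MoM-based estimator $\widehat\mu$ there are a distribution $\mu$ on $\Omega$ and an admissible contamination such that*
$$\mathbb P\Big\{d_{\mathcal H}(\mu,\widehat\mu)\ge c\min\Big(1,\ \underline r_n+\sqrt{t/n}+\eta\Big)\Big\}>e^{-t}.$$
*With $\eta$ replaced by $\varepsilon$, the same holds for every estimator.*

The two theorems immediately give the following.

**Corollary 3.1.** *Assume A.1, fix $t\ge2$, and exclude the case $b=p/2\in\mathbb N$. At confidence $1-e^{-t}$, the best worst-case error of a MoM-GAN with $K$ blocks is of order $r_n+(K+n_o)/n$. It has the minimax order $r_n+\varepsilon$ if and only if $K=O(nr_n+n_o)$.*

In particular, every $K\le\sqrt n$ is optimal for all contamination levels at once. On clean data the optimal range is $K\lesssim nr_n$, whereas bounds containing $\sqrt{K/n}$ certify only $K\lesssim nr_n^2$.

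**Remark 2.** At $2b=p$, Xie et al. report the rate $n^{-1/2}$, treating the norms of the network weights as constants. Theorem 3.2 shows that no estimator attains this rate uniformly in $\mu$. A logarithmic factor is therefore necessary.

**Remark 3.** The extra term under A.2 arises because the adversary knows the blocks. It can be removed by resampling. Project the observations onto $\Omega$, let $\bar\mu$ be their empirical measure, and run the method on $n$ independent draws from $\bar\mu$. Theorem 3.1 applies conditionally, with target $\bar\mu$ and no outliers. Moreover, Lemma 3.1 and (5.1) below, applied to the clean sample with $K=1$, give $d_{\mathcal H}(\mu,\bar\mu)\lesssim r_n+\sqrt{t/n}+\varepsilon$. So the bound for A.1 holds with probability at least $1-2e^{-t}$.

The proof of Theorem 3.1 starts from the next lemma. Its second inequality is the usual decomposition, as in Huang et al. [2022] and Xie et al. [2022]. Its first inequality shows that testing one scale at a time loses only a constant factor.

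**Lemma 3.1 (Error Decomposition).** *Let $Z=\sup_{d\in\mathcal D}|\mathrm{MoM}_K[d]-\mathbb E_\mu[d]|$. For every distribution $\gamma$ on $\Omega$,*
$$d_{\mathcal H}(\mu,\gamma)\le C\big(d_{\mathcal D}(\mu,\gamma)+r_n\big). \tag{3.1}$$
*Every estimator (2.4) satisfies*
$$d_{\mathcal D}(\mu,\widehat g_\#\widehat\nu_m)\le2Z+\zeta+\inf_{g\in\mathcal G}d_{\mathcal D}(\mu,g_\#\widehat\nu_m). \tag{3.2}$$

Each $\mathcal D_j$ spans a finite-dimensional space, so $Z$ is controlled by the following result. It imposes no relation between $K$, $n_o$, $t$ and the dimension, and no lower bound on variances.

**Proposition 3.1 (Concentration for the Supremum of the MoM Process).** *Let $\mathcal V$ be a linear space of bounded measurable functions on $\mathbb R^p$, of dimension at most $D$, where $D\ge1$. Under A.1 or A.2, for every $t>0$, with probability at least $1-e^{-t}$,*
$$\sup_{f\in\mathcal V,\ \|f\|_\infty\le1}|\mathrm{MoM}_K[f]-\mathbb E_\mu[f]|\le C\Big(\sqrt{\frac{D+t}n}+\eta\Big),$$
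*where $C$ is absolute.*

The proposition rests on an estimate for shifted block sums.

**Lemma 3.2 (Shifted Block Sums).** *Let $Y_1,\dots,Y_\ell$ be i.i.d. with values in $[-1,1]$, and put $T=\sum_i(Y_i-\mathbb EY_i)$. Let $o_1,\dots,o_K\ge0$ be numbers whose average is at most $\bar o$. If $u\ge64(1+\bar o)$, then*
$$\frac1K\sum_{k=1}^K\mathbb P(T+2o_k>u)\le\frac12-\min\Big\{\frac38,\frac u{32\sqrt\ell}\Big\}.$$

The last result explains why we do not use the two most familiar discriminator classes.

**Proposition 3.2 (Obstructions for Other Discriminators).** *Let $\mu$ be uniform on $\Omega$ and let $n_o=0$.*

*(i) Suppose that $K\ge3$ and that 4 divides $\ell$. Let $\mathcal F$ be a class of measurable functions bounded by 1 that contains $\mathcal{NN}(2pn,2)\cap\mathrm{Lip}(2\sqrt p\,n^3,1)$. With probability at least $1-C/n$, the criterion*
$$\gamma\mapsto\sup_{f\in\mathcal F}\{\mathrm{MoM}_K[f]-\mathbb E_\gamma[f]\}$$
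*has a global minimizer $\gamma^*$ among probability measures such that $d_{\mathcal H}(\mu,\gamma^*)\ge c$.*

*(ii) With probability at least $1/2$,*
$$\sup_{h\in\mathrm{Lip}(1,1)}|\mathrm{MoM}_K[h]-\mathbb E_\mu[h]|\ge c\big(n\sqrt{n/K}\big)^{-1/(p+1)}.$$

For $b=1$, $p\ge3$ and $n^{1-2/p}\ll K\le n^{1-1/p}$, the right side in (ii) is of larger order than $r_n+K/n$. Theorem 3.1 therefore cannot be obtained by sharpening the uniform concentration of MoM over the Hölder ball.

## 4 Conclusion

With the discriminator (2.3), blocks and outliers cost a MoM-GAN $K/n+\varepsilon$. Adaptively placed outliers cost a further $\varepsilon^{1/2}(K/n)^{1/4}$, and no MoM-based method does better. In particular, for bounded discriminators and compactly supported targets, taking medians never improves the worst-case rate, but it is harmless over a wide range of $K$.

Two matters remain open. When $b=p/2$ is an integer, our bounds on the clean-data term differ by a factor $\sqrt{\log n}$. Also, the results concern approximate minimizers of the objective, and we do not show that a gradient method finds one.

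## 5 Proofs

**Proof of Theorem 3.1.**

*Step 1: the MoM process.* Apply Proposition 3.1 to the span of $\mathcal D_j$, with $t+j+2$ in place of $t$. The dimension of this space and the number $j+2$ are both $O(2^{jp})$. The functions in $\mathcal D_j$ are bounded by $w_j$, and $\mathrm{MoM}_K$ is positively homogeneous. Hence, with probability at least $1-e^{-t-j-2}$,
$$\sup_{d\in\mathcal D_j}|\mathrm{MoM}_K[d]-\mathbb E_\mu[d]|\lesssim w_j\big(\delta_j+\sqrt{t/n}+\eta\big).$$
We have $w_j\delta_j\le r_n$, $w_j\le1$ and $\sum_{j\ge0}e^{-j-2}<1/2$. So with probability at least $1-e^{-t}/2$,
$$Z\lesssim r_n+\sqrt{t/n}+\eta. \tag{5.1}$$

*Step 2: a discrete approximation of $\mu$.* Use (5.1) with $K=1$, $n_o=0$ and $t=1$. Its event has positive probability, so there is a deterministic $y^*\in\Omega^n$ with
$$d_{\mathcal D}(\mu,\gamma_{y^*})\lesssim r_n. \tag{5.2}$$

*Step 3: part (ii).* By (2.5) and (5.2), the infimum in (3.2) is $O(r_n)$. By (2.5) again, $d_{\mathcal D}(\widetilde g_\#\nu,\widehat g_\#\widehat\nu_n)\le2/n$. Therefore
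$$d_{\mathcal D}(\mu,\widetilde g_\#\nu)\lesssim Z+\zeta+r_n.$$
Part (ii) now follows from (3.1) and (5.1).

*Step 4: part (i).* Put $\Xi=\sup_{g\in\mathcal G}d_{\mathcal D}(g_\#\nu,g_\#\widehat\nu_m)$. Carry out the construction of $g_{y^*}$ without the modification near the latent points. It gives $g^*\in\mathcal G$ with $\mathrm{TV}(g^*_\#\nu,\gamma_{y^*})\le1/n$. By (3.2) and (5.2),
$$d_{\mathcal D}(\mu,\widehat g_\#\nu)\le2Z+\zeta+d_{\mathcal D}(\mu,g^*_\#\nu)+2\Xi\lesssim Z+\zeta+r_n+\Xi.$$

By A.3, $S_{\mathcal G}\ge n$. For each $j$, the compositions $d\circ g$ with $d\in\mathcal D_j$ and $g\in\mathcal G$ are therefore realized by one architecture with $O(S_{\mathcal G})$ weights and $O(L_{\mathcal G}+\log n)$ layers. They are bounded by 1, and their pseudo-dimension is $O(V)$. Apply (F4) to each of these classes with $t+j+2$ in place of $t$, and note that $J+2\lesssim V$. We obtain $\Xi\lesssim\sqrt{(V+t)/m}$ with probability at least $1-e^{-t}/2$. Together with (3.1) and (5.1), this proves (i). ∎

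**Proof of Theorem 3.2.** A sum of finitely many terms is comparable to the largest of them, so we treat the terms separately. Steps 1, 2 and 5 apply to all estimators and use standard testing arguments [Tsybakov, 2009, Chapter 2]. Steps 3 and 4 use that the estimator is MoM-based.

Let $v_0=0$ and $v_1=(1,0,\dots,0)$. Let $\mu_\theta$ put mass $\theta$ at $v_1$ and mass $1-\theta$ at $v_0$. A fixed multiple of the first coordinate agrees on $\Omega$ with a member of $\mathcal H$, so
$$d_{\mathcal H}(\mu_\theta,\mu_{\theta'})\ge c|\theta-\theta'|.$$

We use the following two-point principle. Suppose that two scenarios have targets $\mu$ and $\mu'$, and that the two laws of the estimator's input are within $1/4$ in total variation. Then in one scenario the error is at least $d_{\mathcal H}(\mu,\mu')/2$ with probability at least $3/8>e^{-t}$.

*Step 1: the term $\sqrt{t/n}$.* Compare clean samples from $\mu_{1/2+a}$ and $\mu_{1/2}$, where $a=\frac14\sqrt{(t/n)\wedge1}$. Their Kullback–Leibler divergence is at most $4na^2\le t/4$. By the Bretagnolle–Huber inequality, in one scenario the error is at least $ca/2$ with probability at least $\frac14e^{-t/4}$. This exceeds $e^{-t}$ because $t\ge2$.

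*Step 2: the term $\varepsilon$.* We follow the idea of Chen et al. [2016]. The first scenario is a clean sample from $\mu_{\varepsilon/4}$. In the second, the target is $\mu_0$, and each index is marked independently with probability $\varepsilon/4$. If at most $n_o$ indices are marked, those observations are replaced by $v_1$. Otherwise nothing is replaced, and by Markov's inequality this has probability at most $1/4$. The contamination satisfies A.1, and the two laws of the data are within $1/4$ in total variation.

*Step 3: the term $K/n$.* Compare clean samples from $\mu_0$ and $\mu_{1/(8\ell)}$. Under the second law, the expected number of blocks containing $v_1$ is at most $K/8$. With probability at least $3/4$ there are fewer than $K/2$ such blocks, and then $\mathrm{MoM}_K[f]=f(v_0)$ for every $f$. Under $\mu_0$ this identity always holds. The two-point principle gives an error of order $1/\ell=K/n$.

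*Step 4: the additional term under A.2.* Put $a=c_1\varepsilon^{1/2}\ell^{-1/4}$, where $c_1$ is a small absolute constant. If $a>\ell^{-1/2}$, then $a<a^2\sqrt\ell=c_1^2\varepsilon$, and Step 2 suffices. If $a<64(n^{-1/2}+\ell^{-1})$, Steps 1 and 3 suffice. So assume that
$$64(n^{-1/2}+\ell^{-1})\le a\le\ell^{-1/2}.$$
Then $\ell\ge64^2$ and $a\le1/64$. Put $\ell_0=\lfloor\ell/2\rfloor$, $\theta_\pm=\ell_0/\ell\pm a\in[1/4,3/4]$ and $u=a\ell\ge64$.

Under either target $\mu_{\theta_\pm}$, let $M_k$ count the clean observations equal to $v_1$ in $B_k$. The $M_k$ are independent binomial variables with $|\mathbb EM_k-\ell_0|=u$. By Lemma 3.2 with $\bar o=0$, applied with both signs, each of the events $\{M_k>\ell_0+2u\}$ and $\{M_k<\ell_0-2u\}$ has probability at most $1/2-a\sqrt\ell/32$. By Hoeffding's inequality, each of the two occurs for fewer than $K/2$ blocks, except with total probability at most
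$$2\exp(-na^2/512)\le2e^{-8}.$$

The adversary resets every count in $[\ell_0-2u,\ell_0+2u]$ to $\ell_0$ if this needs at most $n_o$ replacements, and otherwise does nothing. The point probabilities of $M_k$ are $O(\ell^{-1/2})$. Hence the expected number of replacements needed is at most
$$K\cdot2u\cdot\frac{C(4u+1)}{\sqrt\ell}\le C'na^2\sqrt\ell=C'c_1^2n_o.$$
Choose $c_1$ so that this is at most $n_o/8$.

With probability at least $7/8-2e^{-8}>3/4$, the reset is carried out, fewer than $K/2$ observed counts exceed $\ell_0$, and fewer than $K/2$ are below $\ell_0$. On this event, under either target,
$$\mathrm{MoM}_K[f]=f(v_0)+\frac{\ell_0}\ell\big(f(v_1)-f(v_0)\big)\quad\text{for every }f.$$
The two-point principle gives an error of order $a$.

*Step 5: the term $\underline r_n$.* This is well known for $2b\ne p$. We give a proof that also covers $2b=p$. By Step 1, we may assume that $2b\le p$ and that $n$ is large.

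Let $\Lambda_j^\circ$ index the wavelets of level $j$ supported in $\Omega$. There is a constant $j_0\ge1$ such that $|\Lambda_j^\circ|\asymp2^{jp}$ for $j\ge j_0$. Put $\mathcal J=\{J\}$ if $2b<p$, and $\mathcal J=\{j_0,\dots,J\}$ if $2b=p$. For signs $\omega=(\omega_{j\lambda})$, define on $\Omega$
$$f_\omega=1+c_0\sum_{j\in\mathcal J}\delta_j\sum_{\lambda\in\Lambda_j^\circ}\omega_{j\lambda}\psi_{j\lambda}.$$
We have $\sum_{j\le J}\delta_j\lesssim1$. By (1.2), for a small constant $c_0\le1/4$ the function $f_\omega$ is a density bounded below by $1/2$. Call its law $P_\omega$.

Changing one sign gives a $\chi^2$ divergence of at most $8c_0^2/n$. By Pinsker's inequality, the corresponding $n$-sample laws are within $2c_0\le1/2$ in total variation. Under the uniform prior on $\omega$, any estimator $\widehat\omega$ therefore gets each sign wrong with probability at least $1/4$.

Let $\Delta(\omega,\omega')\in[0,1]$ be the average over $j\in\mathcal J$ of the fraction of signs that differ at level $j$. Then $\mathbb E\Delta(\omega,\widehat\omega)\ge1/4$. Hence, for some $\omega$,
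$$\mathbb P_\omega\{\Delta(\omega,\widehat\omega)\ge1/8\}\ge1/7>e^{-2}.$$
Take $P_{\widehat\omega}$ to be a member of the family nearest to $\widehat\mu$, so that $d_{\mathcal H}(P_\omega,P_{\widehat\omega})\le2d_{\mathcal H}(P_\omega,\widehat\mu)$. It remains to prove that $\Delta(\omega,\omega')\ge1/8$ implies $d_{\mathcal H}(P_\omega,P_{\omega'})\gtrsim\underline r_n$.

Put $\xi=f_\omega-f_{\omega'}$, extended by zero outside $\Omega$, and
$$h=\sum_{j\in\mathcal J}2^{-jb}\sum_{\lambda\in\Lambda_j^\circ}\frac{\omega_{j\lambda}-\omega'_{j\lambda}}2\,\psi_{j\lambda}.$$
For $j\in\mathcal J$ we have $2^{-jb}\delta_j\asymp r_n/|\mathcal J|$. Orthogonality thus gives $\int h\xi\asymp r_n\Delta(\omega,\omega')\gtrsim r_n$.

If $2b<p$, the derivatives of $h$ of order $i\le s+1$ are $O(2^{J(i-b)})$, so $h\in C\mathcal H$. If $b=p/2\notin\mathbb N$, then $h\in C\mathcal H$ by (F1). This proves the claim in both cases.

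Finally let $b=p/2\in\mathbb N$. We truncate $h$, in the spirit of Ajtai et al. [1984]. By (F1) and the Cauchy–Schwarz inequality,
$$\|h\|_{W^{b,4}}\lesssim\sqrt{\log n},\qquad\Big|\int v\xi\Big|\lesssim\sqrt{\frac{\log n}n}\,\|v\|_{W^{b,2}}\quad\text{for all }v\in W^{b,2}.$$
The theorem of DeVore and Scherer [1979], together with reiteration, gives the real interpolation identity $(W^{b,2},W^{b,\infty})_{1/2,4}=W^{b,4}$ on $\mathbb R^p$. So for every $A\ge1$ we can write $h=h_1+h_2$ with
$$\|h_1\|_{W^{b,\infty}}\lesssim A\sqrt{\log n},\qquad\|h_2\|_{W^{b,2}}\lesssim A^{-1}\sqrt{\log n}.$$
For a large constant $A$, we get $\int h_1\xi\ge(c-C/A)r_n\gtrsim r_n$. Since $h_1\in C\sqrt{\log n}\,\mathcal H$, it follows that $d_{\mathcal H}(P_\omega,P_{\omega'})\gtrsim r_n/\sqrt{\log n}=\underline r_n$. ∎

**Proof of Lemma 3.1.** The definitions of $J$, $\delta_j$ and $r_n$ give
$$2^{-Jb}\lesssim r_n,\qquad\sum_{j=0}^J2^{-jb}\delta_j=n^{-1/2}\sum_{j=0}^J2^{j(p/2-b)}\lesssim r_n. \tag{5.3}$$
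Expand $h\in\mathcal H$ as in (F1), and put $h_j=\sum_{\lambda\in\Lambda_j}c_{j\lambda}\phi_{j\lambda}$. By (2.2), the difference $\phi_{j\lambda}-\psi_{j\lambda}$ is bounded by $\delta_j$ and vanishes outside the support of $\psi_{j\lambda}$. At each level these supports have bounded overlap. Therefore
$$\Big\|h-\sum_{j=0}^Jh_j\Big\|_{L^\infty(\Omega)}\lesssim2^{-Jb}+\sum_{j=0}^J2^{-jb}\delta_j\lesssim r_n.$$
Moreover $h_j\in C2^{-jb}w_j^{-1}\mathcal D_j$, and (5.3) gives
$$\sum_{j=0}^J\frac{2^{-jb}}{w_j}\le\sum_{j=0}^J2^{-jb}\Big(1+\frac{\delta_j}{r_n}\Big)\lesssim1.$$
Integrating against $\mu-\gamma$ and taking the supremum over $h$ proves (3.1).

Since $\mathcal D$ is symmetric, $|\mathcal L(g)-d_{\mathcal D}(\mu,g_\#\widehat\nu_m)|\le Z$ for every $g\in\mathcal G$. Applying this to both sides of (2.4) proves (3.2). ∎

**Proof of Proposition 3.1.** Let $\mathcal U$ be the unit ball of $(\mathcal V,\|\cdot\|_\infty)$. Put
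$$T_k(f)=\sum_{i\in B_k}\big(f(X_i)-\mathbb E_\mu[f]\big),\qquad o_k=|O\cap B_k|,\qquad\bar o=n_o/K=\varepsilon\ell.$$
The $o_k$ have average at most $\bar o$. For $f\in\mathcal U$,
$$\big|\ell(\mathbb E_{B_k}[f]-\mathbb E_\mu[f])-T_k(f)\big|\le2o_k. \tag{5.4}$$
Suppose that for some $u>0$,
$$\#\{k:T_k(f)+2o_k>u\}<K/2\quad\text{for all }f\in\mathcal U. \tag{5.5}$$
Apply this to $f$ and to $-f$. More than half of the block means are then at most $\mathbb E_\mu[f]+u/\ell$, and more than half are at least $\mathbb E_\mu[f]-u/\ell$. So (5.5) implies $|\mathrm{MoM}_K[f]-\mathbb E_\mu[f]|\le u/\ell$ on $\mathcal U$.

Set $\alpha=C_0\sqrt{(D+2+t)/K}$, with $C_0$ from (F4). Note that $\alpha/\sqrt\ell\lesssim\sqrt{(D+t)/n}$.

*Step 1: $\alpha\le1/4$, under A.1.* Condition on $O$, which leaves the law of the clean sample unchanged. Let $f_1,\dots,f_D$ span $\mathcal V$. The vectors
$$\xi_k=(T_k(f_1),\dots,T_k(f_D),o_k)\in\mathbb R^{D+1}$$
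are independent. The event $\{T_k(f)+2o_k>u\}$ says that $\xi_k$ lies in a half-space that does not depend on $k$. Half-spaces of $\mathbb R^{D+1}$ have VC dimension $D+2$.

Take $u=64(1+\bar o+\alpha\sqrt\ell)$. By (F4) and Lemma 3.2, with probability at least $1-e^{-t}$, every $f\in\mathcal U$ satisfies
$$\frac1K\#\{k:T_k(f)+2o_k>u\}\le\frac12-\min\Big\{\frac38,2\alpha\Big\}+\alpha<\frac12.$$
Thus (5.5) holds, and $u/\ell=64(K/n+\varepsilon+\alpha/\sqrt\ell)$ has the required order.

*Step 2: $\alpha\le1/4$, under A.2.* Take
$$u=64\Big(1+\bar o+\alpha\sqrt\ell+(\bar o\sqrt\ell)^{1/2}\Big).$$
Apply (F4) and Lemma 3.2 to the clean sums alone. With probability at least $1-e^{-t}$, every $f\in\mathcal U$ satisfies
$$\frac1K\#\{k:T_k(f)>u\}\le\frac12-\min\Big\{\frac38,\frac u{32\sqrt\ell}\Big\}+\alpha.$$
Whatever the set $O$ is,
$$\frac1K\#\{k:2o_k>u\}\le\frac{2\bar o}u\le\min\Big\{\frac1{32},\frac u{2048\sqrt\ell}\Big\}.$$
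Since $\alpha\le\min\{1/4,u/(64\sqrt\ell)\}$, these two fractions sum to less than $1/2$. So (5.5) holds with $2u$ in place of $u$. Compared with Step 1, the only new term is
$$(\bar o\sqrt\ell)^{1/2}/\ell=\varepsilon^{1/2}(K/n)^{1/4}.$$

*Step 3: $\alpha>1/4$, under either model.* Now $K\lesssim D+t$. At least half of any list of numbers are as large in absolute value as its median. Hence (5.4) gives, for $f\in\mathcal U$,
$$|\mathrm{MoM}_K[f]-\mathbb E_\mu[f]|\le2Q(f)+4\varepsilon,\qquad Q(f)=\frac1n\sum_{k=1}^K|T_k(f)|.$$
We have $\mathbb EQ(f)\le\sqrt{K/n}$, and changing one $X_i$ changes $Q(f)$ by at most $2/n$.

The ball $\mathcal U$ contains a $1/2$-net with at most $5^D$ points. Since $Q$ is a seminorm, its supremum over $\mathcal U$ is at most twice its maximum over the net. McDiarmid's inequality and a union bound give, with probability at least $1-e^{-t}$,
$$\sup_{f\in\mathcal U}Q(f)\le2\sqrt{\frac Kn}+2\sqrt{\frac{2(D\log5+t)}n}\lesssim\sqrt{\frac{D+t}n}.$$
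This completes the proof. ∎

**Proof of Lemma 3.2.** Let $\sigma^2=\mathrm{Var}(T)\le\ell$.

Suppose first that $u\ge8\sigma$. The fraction of indices with $2o_k>u/2$ is at most $4\bar o/u\le1/16$. For every other index, Chebyshev's inequality gives $\mathbb P(T+2o_k>u)\le4\sigma^2/u^2\le1/16$. The average is thus at most $1/8=1/2-3/8$.

Suppose next that $u<8\sigma$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem for i.i.d. summands holds with constant $1/2$ [Korolev and Shevtsova, 2012], and $|Y_i-\mathbb EY_i|\le2$. Hence $|\mathbb P(T\le x)-\Phi(x/\sigma)|\le1/\sigma$ for all $x$. As $\Phi$ is $\frac12$-Lipschitz,
$$\mathbb P(T+2o_k>u)\le1-\Phi(u/\sigma)+\frac{1+o_k}\sigma.$$
By concavity, $\Phi(x)\ge1/2+x/17$ on $[0,8]$. Averaging over $k$ and using $1+\bar o\le u/64$, we obtain the bound
$$\frac12-\frac u\sigma\Big(\frac1{17}-\frac1{64}\Big)\le\frac12-\frac u{32\sqrt\ell}.$$
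This completes the proof. ∎

**Proof of Proposition 3.2.**

(i) Put $k_0=\lfloor K/2\rfloor+1$ and $\beta=k_0/K\le3/4$. Note that $\mathrm{MoM}_K[f]$ is the $k_0$-th largest block mean.

With probability at least $1-2/n$, the first coordinates of the data are more than $2n^{-3}$ apart. On this event the bumps $(1-n^3\|x-x_i\|_1)_+$ have disjoint supports. For a set $I$ of $k_0$ blocks, let $f_I$ be the sum of the bumps centred at the points of those blocks. Then $2f_I-1\in\mathcal F$ and $\mathrm{MoM}_K[f_I]=1$. For any probability measure $\gamma$, the average of $\mathbb E_\gamma[f_I]$ over all $I$ is at most $\beta$. So the criterion is at least $2(1-\beta)$ at every $\gamma$.

Now delete from each block the quarter of its points with the largest first coordinates. Let $\gamma^*$ be uniform on the remaining points. Write a member of $\mathcal F$ as $2f-1$ with $0\le f\le1$, and put $a=\mathrm{MoM}_K[f]$. In at least $k_0$ blocks the mean of $1-f$ is at most $1-a$. In each of them, the mean of $1-f$ over the retained points is at most $\frac43(1-a)$. Therefore
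$$\mathbb E_{\gamma^*}[f]\ge\beta\Big(1-\frac43(1-a)\Big)\ge\beta-(1-a).$$
The criterion at $\gamma^*$ is thus at most $2(1-\beta)$, so $\gamma^*$ is a global minimizer.

By the formula for the means of uniform order statistics, the mean of the first coordinate under $\gamma^*$ has expectation $(3\ell/4+1)/(2\ell+2)\le2/5$. Changing one observation changes this mean by at most $4/(3n)$. By McDiarmid's inequality, it is at most $9/20$ with probability at least $1-e^{-cn}$. Under $\mu$ the mean is $1/2$, which gives $d_{\mathcal H}(\mu,\gamma^*)\ge c$.

(ii) Let $h_0(x)$ be the first coordinate of $x$, clipped to $[0,1]$, minus $1/2$. Put $\tau=c_2(n\sqrt\ell)^{-1/(p+1)}$, where $c_2\le1$ is a small constant. Let $A$ be the set of observations in the blocks with $|\mathbb E_{B_k}[h_0]|\le\tau$.

The mean of $\ell$ independent uniform variables has a density bounded by $C\sqrt\ell$. So, by Markov's inequality, $|A|\lesssim n\tau\sqrt\ell$ with probability at least $1/2$. Define $v(x)=(\tau-\mathrm{dist}(x,A))_+$, with $v=0$ if $A$ is empty. On that event, for $c_2$ small enough,
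$$\mathbb E_\mu[h_0+v]=\mathbb E_\mu[v]\le\tau|A|(2\tau)^p\le\tau/4.$$

If $\mathrm{MoM}_K[h_0]<-\tau/4$, the function $h_0$ proves the claim. Otherwise at least $\lfloor K/2\rfloor+1$ blocks satisfy $\mathbb E_{B_k}[h_0]\ge-\tau/4$. In each of them, either $v=\tau$ at every point or $\mathbb E_{B_k}[h_0]>\tau$. Hence $\mathrm{MoM}_K[h_0+v]\ge3\tau/4$. The function $(h_0+v)/2$ lies in $\mathrm{Lip}(1,1)$ and has deviation at least $\tau/4$. ∎

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.* 10.

de Juan, X. and Mazuelas, S. (2025). On the optimality of the median-of-means estimator under adversarial contamination. arXiv:2510.07867.

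Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

DeVore, R. and Scherer, K. (1979). Interpolation of linear operators on Sobolev spaces. *Ann. of Math.* 109.

Goodfellow, I. et al. (2014). Generative adversarial nets. *NeurIPS*.

Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y. and Yang, Y. (2022). An error analysis of generative adversarial networks for learning distributions. *J. Mach. Learn. Res.* 23.

Korolev, V. and Shevtsova, I. (2012). An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums. *Scand. Actuar. J.*

Lecué, G., Lerasle, M. and Mathieu, T. (2020). Robust classification via MOM minimization. *Mach. Learn.* 109.

Liang, T. (2021). How well generative adversarial networks learn distributions. *J. Mach. Learn. Res.* 22.

Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175.

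Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Minsker, S. (2018). Uniform bounds for robust mean estimators. arXiv:1812.03523.

Minsker, S. and Strawn, N. (2019). Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658.

Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M. and Póczos, B. (2018). Nonparametric density estimation under adversarial losses. *NeurIPS*.

Staerman, G., Laforgue, P., Mozharovskyi, P. and d'Alché-Buc, F. (2021). When OT meets MoM: Robust estimation of Wasserstein distance. *AISTATS*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Uppal, A., Singh, S. and Póczos, B. (2020). Robust density estimation under Besov IPM losses. *NeurIPS*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xie, F., Xu, L., Yao, Q. and Zhang, H. (2022). Distribution estimation of contaminated data via DNN-based MoM-GANs. arXiv:2212.13741.

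Yang, Y., Li, Z. and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. *Neural Networks* 145.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
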